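# Large Deviations for Super-Critical SINR Networks with Dependent Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the signal-to-interference-plus-noise ratio (SINR) network on a Poisson process of intensity $\lambda$ in the unit cube of $\mathbb R^d$, when the degree scale $\lambda a_\lambda$ tends to infinity. We assume path loss $r^{-\ell}$ with $\ell>d$, powers with some finite exponential moment, and convergence of $a_\lambda$ and of the rescaled thresholds. We prove a joint large deviation principle at speed $\lambda$, with a variational rate function, for the empirical power and connectivity measures. The links are those given by the SINR rule, and no independence between them is assumed. For exponential powers, reducing the number of links to a fraction $\varepsilon$ of its typical value, with a typical power measure, has rate $(\frac12+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$. It follows that the rate functions previously obtained by treating the links as independent do not describe this network. Finally, for $\ell<d$, zero noise, power-independent thresholds and $a_\lambda\to0$, we show that no principle with a good rate function holds at speed $\lambda$ or faster.

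*Keywords:* super-critical SINR network, Poisson point process, empirical power measure, empirical connectivity measure, large deviations, shot noise, packing.

*AMS Subject Classification:* 60F10, 60D05, 05C80.

## 1. Introduction and Background

### 1.1 Introduction

Large deviation theory measures how unlikely it is that a large random system behaves atypically. For a wireless network, a basic question of this kind is how likely the network is to have far more or far fewer links than expected. In the SINR model the question is delicate, because every device interferes with every link.

Sakyi-Yeboah, Andam, Asiedu and Doku-Amponsah [11] considered the super-critical regime $\lambda a_\lambda\to\infty$; see [12, 13] for the dense and critical regimes. Their main result, [11, Theorem 2.1], states two large deviation principles (LDPs) for the empirical power and connectivity measures $(\pi,\omega)$. At speed $\lambda$, the rate is finite only if $\omega=q\pi\otimes\pi$ for a limiting kernel $q$. At speed $\lambda^2a_\lambda$, it is half the relative entropy of $\omega$ with respect to $q\pi\otimes\pi$. The proof takes the link counts to be binomial given the power measure, as they are for the coloured random graphs of [3]. In the SINR network, however, positions and powers determine the links. That computation therefore concerns a substitute model with independent links.

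The closest results that retain the dependence are due to Hirsch, Jahnel, Keeler and Patterson. In [7] they prove a network-wide LDP at a fixed threshold, with bounded path loss, positive noise, and powers and fadings bounded away from $0$ and $\infty$. They also let the threshold tend to zero, for the receivers of a single transmitter. In [8] they treat a high-density limit with Lipschitz path loss, where the interference is a continuous function of the empirical measure of the devices. Neither paper covers all the links of a network with singular path loss and diverging degrees. For random geometric graphs with diverging degrees, the upper tail of the edge count can even be governed by one clique, at a speed below $\lambda$ [1].

In this article we remove the independence assumption from the theorem of [11] when $\ell>d$, and we find the LDP that the SINR network itself obeys. The degrees may diverge at any rate up to order $\lambda$. Localisation is excluded by a deterministic packing inequality, Lemma 4.1. For arbitrary positions and powers it bounds the average degree by $O((\tau\gamma)^{-d/\ell})$ as $\tau\gamma\to0$. The classical bound on the maximal degree [4] is of the larger order $(\tau\gamma)^{-1}$.

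Several of the techniques have precedents. Multiplying two SINR inequalities to eliminate the powers comes from link scheduling [6]. Truncating the interference and using exponential approximation follows [7]. Cutting into independent blocks is used in [14], and the resulting convex envelope is familiar from the Kac limit [10]. The colouring argument in Lemma 4.4 is that of [9].

Section 2 states the results. Section 3 proves Theorem 2.2, and Section 4 proves the main result, Theorem 2.1. Section 5 contains the remaining proofs, and Section 6 concludes.

### 1.2 Background

Let $D=[0,1]^d$, $\mathbb R_+=(0,\infty)$ and $\mathcal W=D\times\mathbb R_+$. Let $\mathcal K$ be a probability law on $\mathbb R_+$, and put $\mu=dx\otimes\mathcal K$ on $\mathcal W$. Fix a noise level $N_0\ge0$ and Borel functions $\tau^{(\lambda)},\gamma^{(\lambda)}:\mathbb R_+\to\mathbb R_+$. The network is defined as in [11]:

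- The devices $(x_i,\eta_i)$, $1\le i\le N$, form a Poisson process on $\mathcal W$ with intensity $\lambda\mu$. Here $x_i$ is the position and $\eta_i$ the power.
- Distinct devices are linked, written $i\sim j$, if
$$\frac{\eta_i|x_i-x_j|^{-\ell}}{N_0+\gamma^{(\lambda)}(\eta_j)\sum_{h\ne j}\eta_h|x_h-x_j|^{-\ell}}\ge\tau^{(\lambda)}(\eta_j)$$
and the same holds with $i$ and $j$ exchanged.

Given $a_\lambda>0$, put $k=\lambda a_\lambda$, $D_\lambda=\lambda^{1/d}D$, and
$$z_i=\lambda^{1/d}x_i,\qquad s_j=\sum_{i\neq j}\eta_i|z_i-z_j|^{-\ell},\qquad u_{ij}=\frac{x_j-x_i}{a_\lambda^{1/d}}=\frac{z_j-z_i}{k^{1/d}}.$$
Define
$$w_\lambda=a_\lambda^{\ell/d}N_0\tau^{(\lambda)},\qquad b_\lambda=k^{\ell/d}\tau^{(\lambda)}\gamma^{(\lambda)},\qquad y_j=w_\lambda(\eta_j)+b_\lambda(\eta_j)s_j.$$
The link rule becomes
$$i\sim j\iff |u_{ij}|^\ell y_j\le\eta_i\ \text{ and }\ |u_{ij}|^\ell y_i\le\eta_j.\tag{1.1}$$

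Throughout, $\lambda$ runs through an arbitrary sequence tending to infinity. Our assumptions are the following.

- **(A1)** $\int e^{c\eta}\mathcal K(d\eta)<\infty$ for some $c>0$.
- **(A2)** $\ell>d$, $\lambda a_\lambda\to\infty$, and $a_\lambda\to a\in[0,\infty)$.
- **(A3)** $b_\lambda\ge1$, and $w_\lambda\to w$, $b_\lambda\to b$ uniformly on compact subsets of $\mathbb R_+$, where $w$ and $b$ are finite and continuous.

The exponential powers of [11] satisfy (A1). If $\tau$ and $\gamma$ do not depend on the power, one takes $\lambda a_\lambda=(\tau\gamma)^{-d/\ell}$. Then $b_\lambda=1$, and (A3) only asks that $N_0/(\gamma\lambda^{\ell/d})$ converge.

Write $\mathcal M(E)$ for the finite measures on $E$, and $\|\cdot\|$ for total mass. The *empirical power measure* and the *empirical connectivity measure* are
$$U_1^\lambda=\frac1\lambda\sum_i\delta_{(x_i,\eta_i)},\qquad U_2^\lambda=\frac1{\lambda^2a_\lambda}\sum_{i\sim j}\delta_{((x_i,\eta_i),(x_j,\eta_j))}.$$
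Sums over links are over ordered pairs. We also use two finer measures, which record rescaled displacements and interferences:
$$V^\lambda=\frac1{\lambda^2a_\lambda}\sum_{i\sim j}\delta_{(x_i,\eta_i,u_{ij},\eta_j)},\qquad L^\lambda=\frac1\lambda\sum_i\delta_{(x_i,\eta_i,s_i)}.$$
They live on $\mathcal X=\mathcal W\times\mathbb R^d\times\mathbb R_+$ and on $D\times T$ respectively, where $T=\mathbb R_+\times[0,\infty)$. Let $\mathrm{pr}$ be the nearest-point projection onto $D$, and set
$$\Psi_a(x,\eta,u,\eta')=\big((x,\eta),(\mathrm{pr}(x+a^{1/d}u),\eta')\big).$$
Then $U_2^\lambda=V^\lambda\circ\Psi_{a_\lambda}^{-1}$.

The weak topology is generated by integrals of bounded continuous functions, and the $\tau$-topology by integrals of bounded Borel functions. Large deviation bounds refer to sets in the $\sigma$-field generated by these integrals. Unless stated otherwise, an LDP has speed $\lambda$ and a good rate function. By the Poisson version of Sanov's theorem, $U_1^\lambda$ satisfies an LDP with rate
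$$\mathcal H(\pi|\mu)=\Big\langle\log\frac{d\pi}{d\mu},\pi\Big\rangle-\|\pi\|+\|\mu\|,$$
which is infinite unless $\pi\ll\mu$.

## 2. Main Results

We first define the rate function. The existence of the limits (2.1) and (2.3) is part of the results. For a function $F$ whose first variable is $x\in D$, write $F_x=F(x,\cdot)$.

For $\phi\in C_c(T)$ let
$$\Lambda(\phi)=\lim_{n\to\infty}\frac1n\log\mathbb E\exp\sum_j\phi(\eta_j,s_j),\tag{2.1}$$
where the expectation is taken at intensity $n$. For $m\in\mathcal M(D\times T)$ put
$$\mathcal S(m)=\sup_{\phi\in C_c(D\times T)}\Big\{\langle\phi,m\rangle-\int_D\Lambda(\phi_x)\,dx\Big\}.$$
This function depends only on $d$, $\ell$ and $\mathcal K$.

Let $\pi_m$ be the $(x,\eta)$-marginal of $m$. For $t=(\eta,s)$ and $t'=(\eta',s')$ put $y(t)=w(\eta)+b(\eta)s$ and
$$\chi(u,t,t')=\mathbf 1\{u\ne0,\ |u|^\ell y(t')\le\eta,\ |u|^\ell y(t)\le\eta'\}.$$
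For $a>0$ define $\nu_m^a\in\mathcal M(\mathcal X)$ by
$$\langle g,\nu^a_m\rangle=\frac1a\iint g(x,\eta,u,\eta')\,\chi(u,t,t')\,m(dx,dt)\,m(dx',dt'),\qquad u=\frac{x'-x}{a^{1/d}},$$
and set
$$I_a(\pi,\nu)=\inf\{\mathcal S(m):\pi_m=\pi,\ \nu_m^a=\nu\}.\tag{2.2}$$

For $f\in C_c(\mathbb R_+)$ and $g\in C_c(\mathbb R_+\times\mathbb R^d\times\mathbb R_+)$, viewed as functions not depending on $x$, let
$$p(f,g)=\lim_{n\to\infty}\ \sup_m\big\{\langle f,\pi_m\rangle+\langle g,\nu_m^{1/n}\rangle-\mathcal S(m)\big\}.\tag{2.3}$$
The rate function for $a=0$ is
$$I_0(\pi,\nu)=\sup_{f\in C_c(\mathcal W),\,g\in C_c(\mathcal X)}\Big\{\langle f,\pi\rangle+\langle g,\nu\rangle-\int_Dp(f_x,g_x)\,dx\Big\}.\tag{2.4}$$

Finally, let $\Sigma$ be the law of $\sum_i\eta_i|z_i|^{-\ell}$ for a Poisson process with intensity $dz\otimes\mathcal K$ on $\mathbb R^d\times\mathbb R_+$. It is a one-sided stable law of index $d/\ell$ [5]. Put
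$$\bar q(\eta,u,\eta')=\iint\chi\big(u,(\eta,s),(\eta',s')\big)\,\Sigma(ds)\Sigma(ds'),$$
$$\bar\nu_a=\mathbf 1\{x+a^{1/d}u\in D\}\,\bar q(\eta,u,\eta')\,dx\,\mathcal K(d\eta)\,du\,\mathcal K(d\eta').$$

**Theorem 2.1.** *Assume (A1)–(A3).*

*(i) The pair $(U_1^\lambda,V^\lambda)$ satisfies an LDP in the $\tau$-topology with speed $\lambda$ and good rate function $I_a$. The only zero of $I_a$ is $(\mu,\bar\nu_a)$.*

*(ii) The pair $(U_1^\lambda,U_2^\lambda)$ satisfies an LDP with speed $\lambda$ and good rate function*
$$\hat I_a(\pi,\omega)=\inf\{I_a(\pi,\nu):\nu\circ\Psi_a^{-1}=\omega\}.$$
*The first coordinate carries the $\tau$-topology. The second carries the $\tau$-topology if $a>0$, and the weak topology if $a=0$.*

For $a=0$ the rate function is convex and does not depend on how fast the degrees diverge. In that case (ii) is false in the $\tau$-topology: the limit of $U_2^\lambda$ is a nonzero measure on $\{x=x'\}$, a set that $U_2^\lambda$ never charges. Part (i) gives the appropriate statement in that topology.

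The first step towards Theorem 2.1 is the following.

**Theorem 2.2.** *Assume (A1) and $\ell>d$. Then $L^\lambda$ satisfies an LDP in the weak topology with good rate function $\mathcal S$, whose only zero is $\mu\otimes\Sigma$.*

Next we find the exact leading cost of a collapse of connectivity that is invisible in the power measure.

**Theorem 2.3.** *Assume (A1)–(A3) and $\int\eta^{-d/\ell}\mathcal K(d\eta)<\infty$, which holds for exponential powers. Let $J(\varepsilon)=\inf\{\hat I_a(\mu,\omega):\|\omega\|\le\varepsilon\}$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{J(\varepsilon)}{\log(1/\varepsilon)}=\frac12.$$

The condition on $\ell$ cannot be dropped.

**Theorem 2.4.** *Assume (A1), $0<\ell<d$ and $N_0=0$, and let $\tau,\gamma$ be independent of the power. Put $a_\lambda=(\lambda\tau\gamma)^{-d/\ell}$, and suppose that $a_\lambda\to0$ and $\lambda a_\lambda\to\infty$. Then $\|U_2^\lambda\|$ is bounded in probability, but*
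$$\lim_{\lambda\to\infty}\frac1\lambda\log\mathbb P\{\|U_2^\lambda\|\ge A\}=0\quad\text{for every }A.$$
*Hence $U_2^\lambda$ satisfies no LDP with a good rate function at speed $\lambda$ or faster, in either topology.*

**Corollary 2.5.** *Assume (A1)–(A3), and let $c_\lambda/\lambda\to\infty$, for instance $c_\lambda=\lambda^2a_\lambda$. Suppose that $(U_1^\lambda,U_2^\lambda)$ satisfies the large deviation bounds at speed $c_\lambda$, in the topology of Theorem 2.1(ii), with a lower semicontinuous rate function $I'$. Then $I'=0$ on $\{\hat I_a<\infty\}$, and $I'=\infty$ on $\{\|\omega\|>5\cdot6^d\|\pi\|\}$. In particular, $I'$ is not good.*

**Remark.** Take exponential powers, $N_0=0$, $a_\lambda=a>0$, and power-independent thresholds with $\tau\gamma=(\lambda a)^{-\ell/d}$. The link probability used in [11] is then
$$\exp\Big(-2\lambda\int_D\frac{\tau\gamma\,dz}{\tau\gamma+|z|^\ell/|x-x'|^\ell}\Big),$$
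and a change of variables shows that it has a positive limit. So the hypothesis of [11, Theorem 2.1] holds. By Theorem 2.3, $\hat I_a(\mu,\cdot)$ is finite at more than one measure. By Corollary 2.5, any rate function at speed $\lambda^2a_\lambda$ vanishes at all of these. Thus neither rate function of that theorem is valid for the SINR network itself.

## 3. Proof of Theorem 2.2 by Exponential Approximation and Independent Blocks

Constants $c,C$ may change from line to line and never depend on $\lambda$. Subscripts indicate dependence on auxiliary parameters.

### 3.1 Three general lemmas

For a family $Y=(Y_\lambda)$ of random variables define the *gauge*
$$[\![Y]\!]=\inf\Big\{\varepsilon>0:\ \limsup_{\lambda\to\infty}\frac1\lambda\log\mathbb Ee^{|Y_\lambda|/\varepsilon}\le1\Big\}.$$
It is monotone in $|Y|$ and homogeneous. It is subadditive by Hölder's inequality. Chebyshev's inequality gives, for $\alpha>0$,
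$$\limsup_{\lambda\to\infty}\frac1\lambda\log\mathbb P\{|Y_\lambda|>\alpha\lambda\}\le1-\frac{\alpha}{[\![Y]\!]}.\tag{3.1}$$
A Poisson variable with mean at most $(\beta+o(1))\lambda$ has gauge at most $1/\log(1+1/\beta)$. In particular $[\![N]\!]<2$. By (A1), the total power $\Theta=\sum_i\eta_i$ has finite gauge.

Call an $\mathbb R^r$-valued family $Y$ *tame* if $\lambda|Y|\le CN$. A tame family is exponentially tight. If it satisfies an LDP, Varadhan's lemma shows that the *pressure*
$$\mathsf P_Y(t)=\lim_{\lambda\to\infty}\frac1\lambda\log\mathbb Ee^{\lambda t\cdot Y}$$
exists and is finite. If the rate function is also convex, it is the Legendre transform of $\mathsf P_Y$ [2, Theorem 4.5.10]. We say that $Y$ satisfies a *convex LDP with centre $\bar y$* if its rate function is convex and vanishes only at $\bar y$.

**Lemma 3.1.** *Let $Y,Y^1,Y^2,\dots$ be tame with a common constant. Suppose that each $Y^n$ satisfies an LDP and that $[\![\lambda|Y-Y^n|]\!]\to0$. Then $Y$ satisfies an LDP, and $\mathsf P_{Y^n}\to\mathsf P_Y$ pointwise. If each $Y^n$ satisfies a convex LDP with centre $\bar y_n$, then $Y$ satisfies a convex LDP with centre $\lim_n\bar y_n$.*

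**Proof.** Let $J_n$ be the rate function of $Y^n$. By (3.1), the $Y^n$ are exponentially good approximations of $Y$. By [2, Theorem 4.2.16(a)] and exponential tightness, $Y$ satisfies an LDP with rate
$$J_\infty(y)=\sup_{\alpha>0}\liminf_{n\to\infty}\inf_{|y'-y|<\alpha}J_n(y').$$
The same holds along every subsequence of $n$, and the rate function is unique. So $\liminf$ may be replaced by $\limsup$. In that form the formula preserves convexity.

By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\lambda t\cdot Y}\le e^{\lambda\alpha|t|}\,\mathbb Ee^{\lambda t\cdot Y^n}+\big(\mathbb Ee^{2C|t|N}\big)^{1/2}\,\mathbb P\{|Y-Y^n|>\alpha\}^{1/2}.$$
The same holds with $Y$ and $Y^n$ exchanged. Letting $\lambda\to\infty$, then $n\to\infty$, then $\alpha\to0$ gives convergence of the pressures.

Finally, let $\bar y$ be any zero of $J_\infty$; one exists by goodness. For $\alpha>0$ and large $n$, the probability $\mathbb P\{|Y-\bar y_n|>2\alpha\}$ decays exponentially. The large deviation lower bound forces $|\bar y-\bar y_n|\le2\alpha$. Hence $\bar y=\lim\bar y_n$. ∎

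In the next two lemmas $E$ is a locally compact Polish space.

**Lemma 3.2.** *Let $X^\lambda$ be random measures on $E$ with $\lambda\|X^\lambda\|\le CN$. Suppose that $\langle F,X^\lambda\rangle$ satisfies an LDP with rate $I_F$ for every $r$ and every $F\in C_c(E)^r$.*

*(a) If $[\![\lambda X^\lambda(E\setminus K)]\!]$ can be made arbitrarily small with $K$ compact, then $X^\lambda$ satisfies an LDP in the weak topology.*

*(b) Suppose there is a finite measure $\sigma$ such that $[\![\lambda\langle F_n,X^\lambda\rangle]\!]\to0$ for all Borel $F_n:E\to[0,1]$ with $\langle F_n,\sigma\rangle\to0$. Then $X^\lambda$ satisfies an LDP in the $\tau$-topology.*

*Whenever $X^\lambda$ satisfies an LDP in either topology, its rate function is*
$$I(\omega)=\sup\{I_F(\langle F,\omega\rangle):r\ge1,\ F\in C_c(E)^r\}.\tag{3.2}$$

**Proof.** Let $\mathcal F$ be $C_b(E)$ in case (a), and the space of bounded Borel functions in case (b). Each $F\in\mathcal F$ has uniformly bounded approximations $F_n\in C_c(E)$ with $[\![\lambda\langle|F-F_n|,X^\lambda\rangle]\!]\to0$. In (a), use cut-off functions. In (b), use the density of $C_c(E)$ in $L^1(\sigma)$.

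By Lemma 3.1, $\langle F,X^\lambda\rangle$ satisfies an LDP for all $F\in\mathcal F^r$. The Dawson–Gärtner theorem [2, Theorem 4.6.9] then gives an LDP in the algebraic dual of $\mathcal F$, for the topology of pointwise convergence, with a good rate function $I$.

Let $I(\omega)<\infty$ and $F\ge0$. The lower bound on open half-spaces, together with (3.1), gives
$$0\le\omega(F)\le(1+I(\omega))\,[\![\lambda\langle F,X^\lambda\rangle]\!].$$
The right side tends to zero along any sequence $F_n\downarrow0$ in $\mathcal F$. This follows from Dini's theorem in (a) and from dominated convergence in (b). By the Daniell–Stone theorem, $\omega$ is a finite measure. So the LDP restricts to $\mathcal M(E)$.

The contraction principle gives "$\ge$" in (3.2). Conversely, suppose the right side equals $\beta<\infty$. The compact sets $\{\omega':I(\omega')\le\beta,\ \langle F,\omega'\rangle=\langle F,\omega\rangle\}$ then have the finite intersection property. Their only possible common point is $\omega$, so $I(\omega)\le\beta$. ∎

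For $1\le v=v_\lambda=o(\lambda)$, the *$v$-blocks* are the cubes of the lattice $v^{1/d}\mathbb Z^d$ that are contained in $D_\lambda$. They cover all but $o(\lambda)$ of its volume. For a block $Q$, let $N_Q$ be the number of $z_i$ in $Q$, and let $x_Q$ be the centre of $\lambda^{-1/d}Q$.

**Lemma 3.3.** *Let $\xi_Q$ be i.i.d. random measures on $E$, indexed by the $v$-blocks, with $v\|\xi_Q\|\le CN_Q$. Assume one of the following.*

*(a) Neither $v$ nor the law of $\xi_Q$ depends on $\lambda$, and $\bar\xi=\mathbb E\xi_Q$.*

*(b) $v\to\infty$, and $\xi_Q$ satisfies an LDP at speed $v$ in the weak topology, whose rate function vanishes only at $\bar\xi$.*

*For $G\in C_c(E)$ put $P(G)=\lim v^{-1}\log\mathbb Ee^{v\langle G,\xi_Q\rangle}$, and let*
$$X^\lambda=\frac v\lambda\sum_Q\delta_{x_Q}\otimes\xi_Q.\tag{3.3}$$
*Then for every $F\in C_c(D\times E)^r$, the vector $\langle F,X^\lambda\rangle$ satisfies a convex LDP with centre $\langle F,dx\otimes\bar\xi\rangle$ and pressure $t\mapsto\int_DP(t\cdot F_x)\,dx$.*

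**Proof.** Fix $G\in C_c(E)^r$. We claim that the average of $\kappa=\kappa_\lambda\to\infty$ independent copies of $\langle G,\xi_Q\rangle$ satisfies a convex LDP at speed $\kappa v$, with centre $\bar y=\langle G,\bar\xi\rangle$. In case (a) this is Cramér's theorem.

In case (b), let $J_G$ be the rate function of one copy at speed $v$. By Varadhan's lemma, $J_G^*(t)=P(t\cdot G)<\infty$. The upper bound of the Gärtner–Ellis theorem, which needs no smoothness, gives the upper bound for the average with rate $J_G^{**}$.

For the lower bound, let $y=\sum_h\alpha_hy^h$ be a finite convex combination. For each $h$, require $(\alpha_h+o(1))\kappa$ prescribed copies to lie within $\varepsilon$ of $y^h$, so that every copy is used once. The average is then eventually within $2\varepsilon$ of $y$. This event has probability at least
$$\exp\Big(-\kappa v\Big(\sum_h\alpha_hJ_G(y^h)+o(1)\Big)\Big).$$
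Since $J_G^{**}$ is the lower semicontinuous hull of the convex hull of $J_G$, the lower bound follows.

As $J_G^*$ is finite, $J_G(y)\ge|y|-C$. Also $J_G$ is good and vanishes only at $\bar y$. So for each $\alpha>0$ there is $c>0$ with $J_G(y)\ge c(|y-\bar y|-\alpha)$ for all $y$. This convex minorant also lies below $J_G^{**}$, which therefore vanishes only at $\bar y$. The claim is proved.

Now split $D$ into $n^d$ equal cubes. Let $F^n$ be $F$ with $x$ replaced by the centre of its cube. Then $\langle F^n,X^\lambda\rangle$ is a sum of $n^d$ independent terms. Each term is $n^{-d}+o(1)$ times an average as above, with $\kappa v\sim\lambda n^{-d}$. The sum satisfies a convex LDP, whose rate is the infimal convolution of the individual rates. Its centre and pressure are Riemann sums for the stated integrals.

We have $F^n\to F$ uniformly. The function $P$ is continuous in the supremum norm, being convex and bounded on balls. Lemma 3.1 completes the proof. ∎

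### 3.2 Locality of the interference

We regard $\{(z_i,\eta_i)\}$ as the restriction to $D_\lambda\times\mathbb R_+$ of a Poisson process on $\mathbb R^d\times\mathbb R_+$ with intensity $dz\otimes\mathcal K$. The additional points are not devices and cause no interference.

Consider disjoint deterministic *cells* $A\subset\mathbb R^d\times\mathbb R_+$, possibly depending on $\lambda$. Suppose their intensity measures satisfy $m_A\ge1$ and $\sum_Am_A\le C_0\lambda$ for large $\lambda$. A device is *$M$-crowded* if it lies in a cell $A$ that contains more than $Mm_A$ Poisson points.

**Lemma 3.4.** *The gauge of the number of $M$-crowded devices has an upper bound that depends only on $M$ and $C_0$, and tends to $0$ as $M\to\infty$.*

**Proof.** Let $N_A$ be the number of points in $A$. For $t>0$ and $M\ge e^{t+1}$,
$$\mathbb Ee^{tN_A\mathbf 1\{N_A>Mm_A\}}\le1+e^{-Mm_A}\,\mathbb Ee^{(t+1)N_A}\le1+\exp(e^{t+1}-M).$$
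There are at most $C_0\lambda$ cells, and their counts are independent. So the gauge is at most $1/t$ once $C_0\exp(e^{t+1}-M)\le1$. ∎

For a device $j$ in a $v$-block, let $s_j^v\le s_j$ be the part of $s_j$ that comes from its own block. A device is *$(v,\varepsilon)$-exposed* if it lies in no block or if $s_j-s_j^v>\varepsilon$. It is *$M$-regular* if $(\eta_j,s_j)\in[1/M,M]^2$.

**Lemma 3.5.** *Assume (A1) and $\ell>d$.*

*(i) For all $\varepsilon,\alpha>0$ there is $v_0$ such that the number of $(v,\varepsilon)$-exposed devices has gauge at most $\alpha$ whenever $v_0\le v=o(\lambda)$.*

*(ii) The gauge of the number of devices that are not $M$-regular tends to $0$ as $M\to\infty$.*

**Proof.** (i) Fix $n\ge2\sqrt d$. Consider the devices that lie in no block, or within distance $n$ of the boundary of their block. Their number is Poisson with mean at most $(2dnv_0^{-1/d}+o(1))\lambda$.

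Any other exposed device $j$ receives more than $\varepsilon$ from devices at distance greater than $n$. Therefore the function
$$z\mapsto\sum_i\eta_i|z-z_i|^{-\ell}\,\mathbf 1\{|z-z_i|>n/2\}$$
exceeds $2^{-\ell}\varepsilon$ on the whole unit lattice cube containing $z_j$. Its integral over $\mathbb R^d$ is $Cn^{d-\ell}\Theta$. So at most $Cn^{d-\ell}\Theta/\varepsilon$ unit cubes are involved.

Take as cells the unit cubes meeting $D_\lambda$, times $\mathbb R_+$. Apart from $M$-crowded devices, the cubes involved contain at most $CMn^{d-\ell}\Theta/\varepsilon$ devices. Now choose $M$ by Lemma 3.4, then $n$, and then $v_0$.

(ii) The number of devices with $\eta_j\notin[1/M,M]$ is Poisson with mean $\lambda\mathcal K([1/M,M]^c)$, so its gauge tends to $0$. Fix a constant $v$. A device with $s_j\notin[1/M,M]$ is of one of three kinds:

- it is $(v,1)$-exposed;
- it is alone in its block;
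- it shares its block with another device, and $s_j^v\notin[1/M,M-1]$.

There are at most $\lambda/v$ devices of the second kind. By (i), the first two kinds have small gauge when $v$ is large.

The third count is a sum of at most $\lambda/v$ i.i.d. variables whose law does not depend on $\lambda$. Each is at most $N_Q$ and tends to $0$ almost surely as $M\to\infty$. By dominated convergence, each of their exponential moments tends to $1$. So the gauge of the sum tends to $0$. ∎

### 3.3 Proof of Theorem 2.2

Take $v=n$ constant and $\xi_Q=\frac1n\sum_{z_j\in Q}\delta_{(\eta_j,s_j^n)}$. Let $X^{\lambda,n}$ be given by (3.3). If $\phi\in C_c(D\times T)$ has modulus of continuity $\varpi$, then for large $\lambda$
$$\lambda|\langle\phi,L^\lambda-X^{\lambda,n}\rangle|\le\varpi(2\varepsilon)N+2\|\phi\|_\infty\,\#\{(n,\varepsilon)\text{-exposed devices}\}.$$
By Lemma 3.5(i), the gauge of the left side tends to $0$ as $n\to\infty$. Lemmas 3.3(a) and 3.1 give a convex LDP for $\langle F,L^\lambda\rangle$, for every $F\in C_c(D\times T)^r$.

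Convergence of the pressures, for test functions not depending on $x$, shows that the limit (2.1) exists. By bounded convergence, the pressure for general $F$ is $\int_D\Lambda(t\cdot F_x)\,dx$.

By the Mecke formula, $\mathbb E\xi_Q$ is the product of $\mathcal K$ and the law of the interference at a uniformly chosen point of $D_n$. This converges weakly to $\mathcal K\otimes\Sigma$. Hence the centre is $\langle F,\mu\otimes\Sigma\rangle$.

Lemma 3.5(ii) verifies the hypothesis of Lemma 3.2(a), so $L^\lambda$ satisfies an LDP in the weak topology. Each $I_F$ is the Legendre transform of its pressure. Thus (3.2) identifies the rate function as $\mathcal S$, and shows that its only zero is $\mu\otimes\Sigma$. ∎

## 4. Proof of Theorem 2.1 by Packing and Coarse Graining

### 4.1 A packing inequality

**Lemma 4.1.** *Take any $N$ distinct points in $\mathbb R^d$ with any positive powers, and link them by (1.1), where $y_j\ge s_j$. For every set $B$ of devices and every $\varepsilon>0$,*
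$$\sum_{i\in B}\deg(i)\le2N+2\cdot6^d\,k\Big(\varepsilon N+\frac{|B|}\varepsilon\Big).\tag{4.1}$$

**Proof.** We may assume $N\ge2$. Put $R=k^{1/d}$ and $\rho_i=(\eta_i/s_i)^{1/\ell}$. For $i\ne j$ we have $s_i\ge\eta_j|z_i-z_j|^{-\ell}$ and $s_j\ge\eta_i|z_i-z_j|^{-\ell}$. Multiplying these two inequalities, and likewise the two in (1.1), gives
$$|z_i-z_j|^2\ge\rho_i\rho_j\quad(i\ne j),\qquad\qquad|z_i-z_j|^2\le R^2\rho_i\rho_j\quad(i\sim j).$$
We claim that for every $i$ and every $t>0$,
$$\#\{j\sim i:\rho_j\ge t^2\rho_i\}\le1+2(6R/t)^d.\tag{4.2}$$

If $j\neq j'$ are neighbours of $i$ with $\rho_j\ge\rho_{j'}$, then
$$\sqrt{\rho_j\rho_{j'}}\le|z_j-z_{j'}|\le2R\sqrt{\rho_i\rho_j},$$
so $\rho_{j'}\le4R^2\rho_i$. Hence at most one neighbour has $\rho_j>4R^2\rho_i$.

Every other neighbour counted in (4.2) satisfies $h^2\rho_i\le\rho_j<4h^2\rho_i$ for some $h\in\{t,2t,4t,\dots\}$ with $h\le2R$. For fixed $h$, these neighbours are at mutual distances at least $h^2\rho_i$, and lie within $2Rh\rho_i$ of $z_i$. Comparing volumes, there are at most $(1+4R/h)^d\le(6R/h)^d$ of them. Summing over $h$ proves (4.2).

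Now take $t=\varepsilon^{1/d}$, and consider the pairs $i\sim j$ with $i\in B$. By (4.2), at most $|B|(1+2\cdot6^dk/\varepsilon)$ of them have $\rho_j\ge t^2\rho_i$. The others have $\rho_i>t^{-2}\rho_j$. Applying (4.2) at $j$, with $1/t$ in place of $t$, bounds their number by $N(1+2\cdot6^dk\varepsilon)$. ∎

Taking all devices for $B$, and $\varepsilon=1$, gives for $k\geq1$
$$\|U_2^\lambda\|=\|V^\lambda\|\le5\cdot6^d\,\|U_1^\lambda\|.\tag{4.3}$$
Let $e(B)$ be the number of ordered linked pairs with at least one end in a random set $B$. Since $k\to\infty$, we have $[\![N/k]\!]=0$. Taking gauges in (4.1) and optimising over $\varepsilon$ gives
$$[\![e(B)/k]\!]\le C\,[\![\,|B|\,]\!]^{1/2}.\tag{4.4}$$
The bound (4.1) is additive over disjoint networks. So (4.4) also holds for a disjoint union of networks formed from subsets of the devices.

### 4.2 The case $a>0$ in the weak topology

We use a standard extension of the contraction principle.

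**Lemma 4.2.** *Let $X^\lambda$ satisfy an LDP with rate $I$, and let $\Phi$ be continuous on the level sets of $I$. Let $\Phi_\lambda$ be measurable maps with the following property: if $I(m)<\infty$ and $G$ is a neighbourhood of $\Phi(m)$, then some neighbourhood $O$ of $m$ has $\Phi_\lambda(O)\subset G$ for all large $\lambda$. Then $\Phi_\lambda(X^\lambda)$ satisfies an LDP with rate $\inf\{I(m):\Phi(m)=\cdot\,\}$.*

**Proof.** Goodness and the lower bound are immediate. Let $F$ be closed and $\beta<\inf_{\Phi^{-1}(F)}I$. Cover the compact set $\{I\le\beta\}$ by finitely many basic open sets $O$ as above, with $G=F^c$. For large $\lambda$, the event $\Phi_\lambda(X^\lambda)\in F$ forces $X^\lambda$ outside their union. The upper bound follows. ∎

Let $a>0$ and $\Phi(m)=(\pi_m,\nu_m^a)$. Define $\Phi_\lambda$ in the same way, using $a_\lambda,w_\lambda,b_\lambda$. By (1.1), $\Phi_\lambda(L^\lambda)=(U_1^\lambda,V^\lambda)$.

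Suppose $\mathcal S(m)<\infty$. By contraction, $\mathcal H(\pi_m|\mu)\le\mathcal S(m)$, so $\pi_m\ll\mu$. For fixed $(x',t')$, the set of $(x,\eta)$ with $x=x'$ or $|u|^\ell y(t')=\eta$ is $\mu$-null, because spheres have zero volume. By Fubini's theorem and symmetry, the set
$$\{u=0\}\cup\{|u|^\ell y(t')=\eta\}\cup\{|u|^\ell y(t)=\eta'\}$$
is $m\otimes m$-null.

Take $g\in C_b(\mathcal X)$. The integrands defining $\Phi_\lambda$ are uniformly bounded. By (A3), they converge to the integrand defining $\Phi$ along every sequence of points whose limit lies outside this null set. If $m_\lambda\to m$ weakly, then $m_\lambda\otimes m_\lambda\to m\otimes m$ weakly. The extended continuous mapping theorem therefore gives $\Phi_\lambda(m_\lambda)\to\Phi(m)$. The same argument shows that $\Phi$ is continuous at $m$.

The weak topology is metrisable, so Lemma 4.2 applies. With Theorem 2.2, it gives the LDP for $(U_1^\lambda,V^\lambda)$ in the weak topology, with rate (2.2). The only zero is $\Phi(\mu\otimes\Sigma)=(\mu,\bar\nu_a)$.

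### 4.3 The case $a=0$: finite-dimensional projections

Fix $n$ and let $v=nk$. Then $v\to\infty$ and $v=o(\lambda)$. In the *cut network*, only devices in the same $v$-block may be linked. The rule is (1.1), with $y_j$ replaced by
$$\tilde y_j=w_\lambda(\eta_j)+b_\lambda(\eta_j)s_j^v\le y_j.$$
Let $\Delta_n$ be the number of ordered pairs that are linked in exactly one of the original network and the cut network.

**Lemma 4.3.** *Under (A1)–(A3) with $a=0$, we have $[\![\Delta_n/k]\!]\to0$ as $n\to\infty$.*

**Proof.** Fix $M\ge2$ and $0<\varepsilon\le1/(2M)$, and put $A=(2M^2)^{1/\ell}$. Partition $[1/M,M]$ into finitely many intervals of length at most $\varepsilon$, and discard those of $\mathcal K$-measure zero. As cells, take the products of the remaining intervals with the cubes of the lattice $\varepsilon k^{1/d}\mathbb Z^d$ that meet $D_\lambda$. For large $\lambda$ they satisfy the conditions of Lemma 3.4 with $C_0=2$.

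Let $B$ consist of the devices that are not $M$-regular, or are $M$-crowded, or are $(v,\varepsilon)$-exposed, or lie within $Ak^{1/d}$ of the boundary of their block. Since $v\to\infty$, the number of exposed devices has gauge $0$. Lemmas 3.4 and 3.5 give
$$[\![\,|B|\,]\!]\le\psi(M)+\frac1{\log(1+n^{1/d}/(2dA))},\tag{4.5}$$
where $\psi(M)\to0$ as $M\to\infty$, and $\psi$ depends on neither $\varepsilon$ nor $n$.

Suppose $i,j\notin B$ are linked in exactly one network. Since $y_j\ge\tilde y_j\ge1/(2M)$, we have $|u_{ij}|\le A$. So $i$ and $j$ lie in the same block. As $\tilde y\le y$, the link belongs to the cut network only. After possibly exchanging $i$ and $j$,
$$\eta_i/y_j<|u_{ij}|^\ell\le\eta_i/\tilde y_j.$$
By (A3), $y_j-\tilde y_j\le C_M\varepsilon$ for large $\lambda$. It follows that the whole cell of $i$ is contained in the shell
$$\Big\{(z,\eta):\ \eta\in[1/M,M],\ \ \big|k^{-1/d}|z-z_j|-(\eta/y_j)^{1/\ell}\big|\le C_M\varepsilon\Big\}.$$
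This shell has intensity measure at most $C_M\varepsilon k$. Since $i$ is not crowded, each $j$ has at most $MC_M\varepsilon k$ such partners $i$.

Applying (4.4) to both networks, we obtain
$$[\![\Delta_n/k]\!]\le C\,[\![\,|B|\,]\!]^{1/2}+C_M\varepsilon.$$
Insert (4.5), and let $\varepsilon\to0$, then $n\to\infty$, and then $M\to\infty$. ∎

The blocks of the cut network are independent. Each is a copy of the network (1.1) with intensity $v$, with the same $k,w_\lambda,b_\lambda$, and with $k/v=1/n$ in the role of $a_\lambda$. Section 4.2 therefore applies to each block, at speed $v$.

Let $\xi_Q$ be the pair $(U_1,V)$ of the block $Q$, with the position variable integrated out. We view it as one measure on the disjoint union
$$E=\mathbb R_+\sqcup(\mathbb R_+\times\mathbb R^d\times\mathbb R_+).$$
By (4.3), $v\|\xi_Q\|\le CN_Q$ with $C$ independent of $n$. Thus Lemma 3.3(b) applies. By Varadhan's lemma, its function $P$ is the supremum in (2.3). Its limit measure is
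$$\bar\xi_n=\Big(\mathcal K,\ \ \mathrm{vol}\big(D\cap(D-n^{-1/d}u)\big)\,\bar q(\eta,u,\eta')\,\mathcal K(d\eta)\,du\,\mathcal K(d\eta')\Big).$$

View $X^\lambda=(U_1^\lambda,V^\lambda)$ as a measure on $D\times E$, and let $X^{\lambda,n}$ be given by (3.3). Let $N'$ count the devices outside the blocks, so that $[\![N']\!]=0$. The diameters of the sets $\lambda^{-1/d}Q$ tend to $0$. Hence, for $F\in C_c(D\times E)$,
$$\lambda|\langle F,X^\lambda-X^{\lambda,n}\rangle|\le o(1)N+\|F\|_\infty\,(N'+\Delta_n/k).$$

By Lemmas 4.3 and 3.1, $\langle F,X^\lambda\rangle$ satisfies a convex LDP for every $F\in C_c(D\times E)^r$. Its centre is
$$\lim_{n\to\infty}\langle F,dx\otimes\bar\xi_n\rangle=\langle F,(\mu,\bar\nu_0)\rangle.$$
Test functions not depending on $x$ show that the limit (2.3) exists. By bounded convergence, the pressure is $\int_Dp(t\cdot F_x)\,dx$. Consequently the right side of (3.2) equals $I_0$, and it vanishes only at $(\mu,\bar\nu_0)$.

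### 4.4 Passage to the $\tau$-topology

Let $\sigma=\mu\otimes e^{-|u|}du\otimes\mathcal K$, a finite measure on $\mathcal X$.

**Lemma 4.4.** *Assume (A1)–(A3). For each $\varepsilon>0$ there is $\alpha>0$ such that $[\![\lambda\langle g_\lambda,V^\lambda\rangle]\!]\le\varepsilon$ for all Borel functions $g_\lambda:\mathcal X\to[0,1]$ with $\langle g_\lambda,\sigma\rangle\le\alpha$.*

**Proof.** Use the cells $Q\times\mathbb R_+$, where $Q$ runs over the cubes of $k^{1/d}\mathbb Z^d$ that meet $D_\lambda$. Their total measure is $O(\lambda)$, since $a_\lambda$ is bounded. Let $B$ be the set of devices that are $M$-crowded or not $M$-regular. By Lemmas 3.4 and 3.5 and by (4.4), we can fix $M$ with $[\![e(B)/k]\!]\le\varepsilon/2$. Links that avoid $B$ have $|u_{ij}|\le A:=M^{2/\ell}$.

Represent the Poisson points in $Q\times\mathbb R_+$ as an initial segment of an i.i.d. sequence with law $k^{-1}\mathbf 1_Q\,dz\otimes\mathcal K$, independently for different $Q$. Call the first $\lfloor Mk\rfloor$ terms of each sequence *slots*. Every device outside $B$ occupies a slot.

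Let $\mathcal E$ be the deterministic set of ordered pairs of distinct slots whose cubes are within distance $Ak^{1/d}$. For a pair $e\in\mathcal E$ with values $(z,\eta)$ and $(z',\eta')$, put $u=(z'-z)/k^{1/d}$ and
$$G_e=g_\lambda(\lambda^{-1/d}z,\eta,u,\eta')\,\mathbf 1\{z\in D_\lambda,\ |u|\le A\}.$$
Then
$$\lambda\langle g_\lambda,V^\lambda\rangle\le\frac{e(B)}k+\frac1k\sum_{e\in\mathcal E}G_e,\qquad\quad\sum_{e\in\mathcal E}\mathbb EG_e\le M^2\exp(A)\,\lambda k\,\alpha.$$

Each pair shares a slot with fewer than $\kappa=\lceil C_Mk\rceil$ other pairs. A greedy colouring splits $\mathcal E$ into $\kappa$ classes, within each of which the $G_e$ are independent. By Hölder's inequality and $0\le G_e\le1$,
$$\log\mathbb E\exp\Big(\frac tk\sum_eG_e\Big)\le\frac1\kappa\sum_e\log\mathbb E\exp\Big(\frac{t\kappa}kG_e\Big)\le\frac{\exp(t\kappa/k)}\kappa\sum_e\mathbb EG_e\le C_{M,t}\,\alpha\lambda.$$
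Take $t=2/\varepsilon$ and $\alpha=1/C_{M,t}$. ∎

**Proof of Theorem 2.1.** (i) By Sections 4.2 and 4.3, the projections of $(U_1^\lambda,V^\lambda)$ on finitely many compactly supported continuous functions satisfy LDPs. For Borel $f:\mathcal W\to[0,1]$ and $t>0$,
$$\frac1\lambda\log\mathbb Ee^{t\lambda\langle f,U_1^\lambda\rangle}=\langle e^{tf}-1,\mu\rangle\le e^t\langle f,\mu\rangle.$$
Together with Lemma 4.4 and (4.3), this verifies the hypotheses of Lemma 3.2(b) on $\mathcal W\sqcup\mathcal X$. So the LDP holds in the $\tau$-topology. By (3.2) the rate function is $I_a$, whose zero was found above.

(ii) The maps $\Psi_{a_\lambda}$ converge locally uniformly to the continuous map $\Psi_a$. So $\nu_\lambda\to\nu$ weakly implies $\nu_\lambda\circ\Psi_{a_\lambda}^{-1}\to\nu\circ\Psi_a^{-1}$ weakly. Apply Lemma 4.2, with the identity in the first coordinate. This gives the LDP with rate $\hat I_a$ when the second coordinate carries the weak topology.

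Now let $a>0$, and let $g:\mathcal W^2\to[0,1]$ be Borel. Put $g_\lambda=(g\circ\Psi_{a_\lambda})\mathbf 1\{x+a_\lambda^{1/d}u\in D\}$. Then
$$\langle g,U_2^\lambda\rangle=\langle g_\lambda,V^\lambda\rangle,\qquad\langle g_\lambda,\sigma\rangle\le a_\lambda^{-1}\langle g,\mu\otimes\mu\rangle.$$
By Lemma 4.4, Lemma 3.2(b) applies to $(U_1^\lambda,U_2^\lambda)$. By (3.2), the rate function is unchanged. ∎

## 5. Proof of Theorem 2.3, Theorem 2.4 and Corollary 2.5

We use the following consequence of the Cauchy–Schwarz inequality twice. If $n$ devices are divided among at most $\kappa$ cliques, then
$$\#\{\text{ordered linked pairs}\}\ge n^2/\kappa-n.\tag{5.1}$$

### 5.1 Proof of Theorem 2.3

Taking images preserves total mass, so $J(\varepsilon)=\inf\{I_a(\mu,\nu):\|\nu\|\le\varepsilon\}$.

*Upper bound.* We arrange the devices in close pairs. For $h\le1/4$, let $\mathcal A$ be the event that no device lies outside the $2$-blocks, and that each $2$-block contains exactly two devices, at distance at most $h$. Then
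$$\mathbb P(\mathcal A)\ge(ch^d)^{\lambda/2}e^{-o(\lambda)}.$$
Given $\mathcal A$, the powers are still i.i.d. and independent of the positions. Hence $U_1^\lambda\to\mu$ weakly in conditional probability.

Let $j^*$ be the partner of $j$. Since $y_j\ge\eta_{j^*}h^{-\ell}$, a link $i\sim j$ requires
$$|z_i-z_j|^d\le kh^d(\eta_i/\eta_{j^*})^{d/\ell}.$$
On $\mathcal A$, a ball of radius $r$ contains at most $C(1+r^d)$ devices. For $i\ne j^*$, the variables $(\eta_i/\eta_{j^*})^{d/\ell}$ have a common law with finite mean. So the conditional mean degree of each device is at most $C(1+kh^d)$, and
$$\mathbb E\big(\|V^\lambda\|\,\big|\,\mathcal A\big)\le C_1h^d+o(1).$$

By Markov's inequality, for every closed weak neighbourhood $O$ of $\mu$ and all large $\lambda$,
$$\mathbb P\{U_1^\lambda\in O,\ \|V^\lambda\|\le3C_1h^d\}\ge\tfrac12\mathbb P(\mathcal A).$$
Apply the upper bound of Theorem 2.1, and shrink $O$ using compactness of the level sets. With $\varepsilon=3C_1h^d$ we obtain $J(\varepsilon)\le\frac12\log(1/\varepsilon)+C$.

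*Lower bound.* Fix $\alpha\in(0,1/3)$, and choose $M$ with $\mathcal K([1/M,M])>1-\alpha$. Let $\varepsilon$ be small, and consider the event
$$\mathcal G=\big\{N<2\lambda,\ \ U_1^\lambda(D\times[1/M,M])>1-\alpha,\ \ \|V^\lambda\|<2\varepsilon\big\}.$$
It is defined by a $\tau$-open set that contains every $(\mu,\nu)$ with $\|\nu\|\le\varepsilon$. Therefore
$$\liminf_{\lambda\to\infty}\frac1\lambda\log\mathbb P(\mathcal G)\ge-J(\varepsilon).\tag{5.2}$$
By (3.1), we can take $\theta=C\log(1/\varepsilon)$ such that $\mathbb P\{\Theta>\theta\lambda\}\le\varepsilon^\lambda$ for large $\lambda$. We work on $\mathcal G\cap\{\Theta\le\theta\lambda\}$.

*Step 1: most devices suffer large interference.* Let $H\ge1$. A device with $\eta_j\in[1/M,M]$ and $s_j\le H$ has $y_j\le C_MH$. Two such devices are linked whenever $|u_{ij}|^\ell\le1/(MC_MH)$. Covering $D$ by small cubes, and using that $a_\lambda$ is bounded, we divide these devices among at most $C_M'H^{d/\ell}/a_\lambda$ cliques.

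If there are at least $\alpha\lambda$ such devices, then (5.1) gives
$$\|V^\lambda\|\ge\frac{\alpha^2}{C_M'H^{d/\ell}}-\frac2k.$$
Choose $H^{d/\ell}=\alpha^2/(3C_M'\varepsilon)$. For large $\lambda$, the last inequality then contradicts $\mathcal G$. So at least $(1-2\alpha)\lambda$ devices have $s_j>H$.

*Step 2: most devices have a very close neighbour.* Call a device *lonely* if no other device is within distance $h$ of it. For each $i$, the lonely devices $j\ne i$ are more than $h$ away from each other and from $z_i$. Since $\ell>d$, the sum of $|z_i-z_j|^{-\ell}$ over these $j$ is at most $C_2h^{-\ell}$. Hence
$$\sum_{j\text{ lonely}}s_j\le C_2h^{-\ell}\theta\lambda.$$
Choose $h^\ell=C_2\theta/(\alpha H)$, so that $h^d=C_\alpha\,\varepsilon\,\theta^{d/\ell}$. Then at most $\alpha\lambda$ lonely devices have $s_j>H$. So at least $(1-3\alpha)\lambda$ devices are not lonely.

*Step 3: the cost of close neighbours.* Given $N<2\lambda$, reveal the i.i.d. uniform positions one at a time. Call a device *late* if an earlier one lies within distance $2h$ of it. Devices that are not late are more than $2h$ apart. So each device that is neither late nor lonely has a late device within distance $h$, and these late devices are distinct. Thus at least $(1-3\alpha)\lambda/2$ devices are late.

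Given the earlier positions, each device is late with probability at most $Ch^d<1$. A union bound over sets of indices gives
$$\mathbb P(\mathcal G)\le\varepsilon^\lambda+4^\lambda\big(C_\alpha\,\varepsilon\,\theta^{d/\ell}\big)^{(1-3\alpha)\lambda/2}.$$
By (5.2), $\liminf_{\varepsilon\downarrow0}J(\varepsilon)/\log(1/\varepsilon)\ge(1-3\alpha)/2$. Let $\alpha\downarrow0$. ∎

### 5.2 Proof of Theorem 2.4

With the present choice of $a_\lambda$, the rule (1.1) holds with
$$y_j=\frac1\lambda\sum_{i\ne j}\eta_i|x_i-x_j|^{-\ell}\ \ge\ d^{-\ell/2}\,\frac{\Theta-\max_i\eta_i}\lambda.$$
So $\min_jy_j\ge c$ with probability tending to one. The mean number of pairs with $c|u_{ij}|^\ell\le\eta_i$ is at most $C\lambda^2a_\lambda\int\eta^{d/\ell}\mathcal K(d\eta)$. Hence $\|U_2^\lambda\|$ is bounded in probability.

Fix a large $H$, and put $\beta=H^{-3/2}$. Split $D$ into $n^d$ equal cubes, and let $B$ be the union of the concentric cubes of volume $\beta n^{-d}$. As $n\to\infty$, $\mathbf 1_B\to\beta$ weak-$*$ in $L^\infty(D)$. Since $\ell<d$, the functions $|x-\cdot|^{-\ell}$, $x\in D$, form a compact subset of $L^1(D)$. We can therefore fix $n$ such that
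$$\sup_{x\in D}\int_B|x-x'|^{-\ell}\,dx'\le C\beta.$$
Here and below, the constants do not depend on $H$.

Let $\mathbb P'$ be the law obtained by multiplying the intensity by $H$ on $B$. Its relative entropy with respect to $\mathbb P$ is at most $\lambda\beta H\log H$. Since $\beta H\le1$, the Mecke formula gives
$$\mathbb E'\sum_{x_j\in B}y_j\le C\lambda\beta H.$$
By Markov's inequality and the law of large numbers, there is $M$, independent of $H$, with the following property. For large $\lambda$, with $\mathbb P'$-probability at least $1/2$, at least $\lambda\beta H/2$ devices in $B$ have $\eta_j\ge1/M$ and $y_j\le M$.

Two such devices are linked if $|u_{ij}|^\ell\le M^{-2}$. As $a_\lambda\to0$, they can be divided among at most $C\beta/a_\lambda$ cliques for large $\lambda$. By (5.1),
$$\|U_2^\lambda\|\ge c\beta H^2-o(1)=c\sqrt H-o(1).$$
So for $H$ and then $\lambda$ large, the event $\mathcal A=\{\|U_2^\lambda\|\ge A\}$ has $\mathbb P'(\mathcal A)\ge1/2$. The entropy inequality
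$$\mathbb P'(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le\mathcal H(\mathbb P'|\mathbb P)+\log2$$
now yields
$$\liminf_{\lambda\to\infty}\frac1\lambda\log\mathbb P(\mathcal A)\ge-2H^{-1/2}\log H.$$
Letting $H\to\infty$ proves the stated limit.

Any rate function at speed $\lambda$ or faster must then have infimum $0$ on each closed set $\{\|\omega\|\ge A\}$. Total mass is continuous, so such a rate function cannot be good. ∎

### 5.3 Proof of Corollary 2.5

Let $\hat I_a(\pi,\omega)<\infty$. By Theorem 2.1, every basic closed neighbourhood of $(\pi,\omega)$ has probability at least $e^{-C\lambda}$ for large $\lambda$. The upper bound at speed $c_\lambda$ shows that $I'$ has infimum $0$ on each of them. By lower semicontinuity, $I'(\pi,\omega)=0$.

By (4.3), the open set $\{\|\omega\|>5\cdot6^d\|\pi\|\}$ has probability zero for large $\lambda$. The lower bound gives $I'=\infty$ there.

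Finally, by contraction, $\inf_\omega\hat I_a(t\mu,\omega)=\mathcal H(t\mu|\mu)<\infty$ for all $t>0$. So total mass is unbounded on $\{I'=0\}$, and this set is not compact. ∎

## 6. Conclusion

Under (A1)–(A3), we have obtained the joint LDP for the empirical power and connectivity measures of the super-critical SINR network, keeping all the dependence caused by interference. The links deviate already at speed $\lambda$, because small displacements of the devices change the interference without changing the limiting power measure. Under the moment condition of Theorem 2.3, arranging the devices in close pairs is, to leading order, a cheapest way to destroy almost all links at a typical power measure.

The rate function is variational, and we have no closed form for it. We have not treated $\ell=d$, or found the correct speed for $\ell<d$. At speeds above $\lambda$, Corollary 2.5 constrains the possible rate functions but does not assert that a principle holds.
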